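\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\allowdisplaybreaks

\begin{document}
\baselineskip=15pt

\title[Partially observable games with general criteria]{Partially Observable Discounted Markov Games with Semicontinuous or Strictly Increasing Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discounted zero-sum Markov games on Borel spaces, with finite or infinite horizon, in which both players see the past actions and one component of the state. The action sets are compact, the reward is bounded, and the reward and the transition density are continuous in the actions. The criterion is a bounded function $\rho$ of the law of the total reward, which lies in a fixed compact interval. For upper semicontinuous $\rho$, we show that every such game has a value if and only if each upper level set of $\rho$ is the union of one expected utility constraint and a family of almost sure constraints. This condition is strictly weaker than weak betweenness. For $\rho$ strictly increasing in the stochastic order, with no regularity assumed, every game has a saddle point if and only if $\rho$ is a strictly increasing transform of a continuous criterion satisfying weak betweenness. For the expectation of a bounded Borel utility function, every game has a value if and only if the utility is upper or lower semicontinuous.
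\end{abstract}

\maketitle

\section{Introduction}
\noindent This paper is about a zero-sum game played on a discrete time Markov chain whose state is only partly visible. The players have the same information, and the reward may depend on the hidden part of the state. Player 1 maximizes, and player 2 minimizes, a function $\rho$ of the law of the total discounted reward. We ask for which $\rho$ all games of this kind have a value, and for which $\rho$ they all have a saddle point.

Markov decision processes with a general utility function were studied by B\"auerle and Rieder under complete \cite{BR14} and partial \cite{BR17} observation. Games in which the players share a partial observation were treated in \cite{GMS} for the risk-neutral criterion. In \cite{GRSVZ} they were treated for the expectation of any bounded Borel payoff, with finite action sets and finitely supported transitions. Our starting point is the main theorem of Bhabak and Saha \cite{BS}. It gives a saddle point when $\rho(P)=\int U\,dP$ with $U$ continuous and strictly increasing, and also concave or convex if the horizon is infinite. Later work deals with probability criteria in partially observable semi-Markov games \cite{WXY,BBPS}. All these criteria are linear in the law of the play. General law-invariant criteria appear in \cite{LRZK}, where the object of study is the lower value of a finite game and its complexity.

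Nonlinear criteria are better understood in static games. Crawford \cite{Cr} showed that equilibria can fail to exist without the independence axiom. Say that $\rho$ satisfies \emph{weak betweenness} if its value at a mixture of two laws lies weakly between its values at those laws. This is a form of the axiom of Dekel \cite{De} and Chew \cite{Ch}. For continuous $\rho$ with this property, finite games have saddle points by Sion's theorem \cite{Si}. The closest earlier result that we know is \cite[Section 7]{ICS}. For the criteria considered there, it shows that the minimax equality for all finite matrices of finitely supported laws is equivalent to weak betweenness.

We obtain necessary and sufficient conditions for the partially observable dynamic game, without assuming that $\rho$ is continuous. The action sets are compact, the reward is bounded, and the reward and the transition density are continuous in the actions. Unlike \cite{BS}, we need no continuity in the states. The total reward lies in a fixed compact interval and $\rho$ is bounded. There are three main results.
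\begin{itemize}
\item Let $\rho$ be upper semicontinuous. Every game has a value if and only if each set $\{\rho\ge t\}$ has the form
\[
\Big\{P:\int u\,dP\ge0\Big\}\cup\bigcup_{F\in\cF}\{P:P(F)=1\},
\]
where $u$ is upper semicontinuous with values in $[-\infty,\infty)$ and $\cF$ is a family of closed sets (Theorem \ref{main}). The value is then determined by Shapley equations, and player 1 has an optimal policy. In particular, weak betweenness is not necessary for a value, even for strictly increasing criteria.
\item Let $\rho$ be strictly increasing in the stochastic order and otherwise arbitrary. Every game has a saddle point if and only if $\rho$ is a strictly increasing transform of a continuous criterion satisfying weak betweenness (Theorem \ref{strict}). Continuity is here a conclusion. This identifies all the strictly increasing criteria to which the saddle point theorem of \cite{BS} extends.
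\item Let $\rho(P)=\int U\,dP$ with $U$ bounded and Borel. Every game has a value if and only if $U$ is upper or lower semicontinuous. Every game has a saddle point if and only if $U$ is continuous (Theorem \ref{utility}).
\end{itemize}
We do not classify the nonlinear criteria that admit a value in every game without being semicontinuous.

Several tools come from earlier work. The state augmentation is that of \cite{BR17,BS}. Approximating a semicontinuous payoff monotonically is a standard method, see for instance \cite{No}. The device of mixing policies to defeat several almost sure constraints at once is used for finite games in \cite{GLM}. Separation of acceptable from unacceptable laws by a utility function, possibly taking infinite values, is familiar from the theory of risk measures \cite{We,DBBZ}. The game without a value in Theorem \ref{utility} is a version of the classical game of choosing the larger integer; compare \cite{SW}.

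Section 2 sets out the model. Sections 3 and 4 solve the finite and infinite horizon problems for a semicontinuous utility function. Section 5 uses these solutions to prove the three main results.

\section{Zero-Sum Game Model}
We use the model of \cite{BS}, given by the data
\[
(X,Y,A,B,\{A(x),B(x):x\in X\},C,Q,Q_0,\beta).
\]
\begin{itemize}
\item The state is a pair $(x,y)$ in the product of two Borel spaces $X$ and $Y$. Only $x$ is observed.
\item $A$ and $B$ are Borel spaces of actions. At $x$, player 1 chooses from the nonempty set $A(x)\subset A$ and player 2 from the nonempty set $B(x)\subset B$. Both set-valued maps have Borel graphs. Put $\mathbb K=\{(x,a,b):a\in A(x),\,b\in B(x)\}$.
\item The Borel function $C(x,y,a,b)$ is the amount that player 2 pays to player 1 in one stage, and $\beta\in(0,1)$ is the discount factor.
\item The transition law is
\[
Q(dx',dy'|x,y,a,b)=q(x',y'|x,y,a,b)\lambda(dx')\nu(dy'),
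\]
where $q$ is Borel and $\lambda,\nu$ are $\sigma$-finite. The initial hidden state has the known law $Q_0$.
\end{itemize}
At stage $n$ both players know the history $h_n=(x_0,a_0,b_0,\dots,x_n)$, an element of $\mathcal H_n=\mathbb K^n\times X$. They choose $a_n$ and $b_n$ independently. The payment $C(x_n,y_n,a_n,b_n)$ is made without being observed, and the next state is drawn from $Q$. We write $\cP(Z)$ for the probability measures on a Borel space $Z$, with the weak topology.

\begin{definition}
A policy of player 1 is a sequence $\pi=(f_0,f_1,\dots)$ of Borel maps $f_n:\mathcal H_n\to\cP(A)$ with $f_n(h_n)(A(x_n))=1$. A policy $\sigma=(g_0,g_1,\dots)$ of player 2 is defined in the same way with $B$ in place of $A$.
\end{definition}

\section{Finite Horizon Problem}
A pair of policies and an initial state $(x,y)$ determine the law $\mathbb P^{\pi\sigma}_{xy}$ of the play $(X_n,Y_n,A_n,B_n)_{n\ge0}$. For $0\le N\le\infty$ let
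\[
C_N=\sum_{0\le k<N}\beta^kC(X_k,Y_k,A_k,B_k).
\]
For a fixed horizon $N$ and initial observation $x$, let $\Lambda_{\pi\sigma}$ be the law of $C_N$ under $\int\mathbb P^{\pi\sigma}_{xy}\,Q_0(dy)$. Given a function $\rho$ of this law, the payoff is $J_{\pi\sigma}=\rho(\Lambda_{\pi\sigma})$.

\begin{definition}
The lower value is $\sup_\pi\inf_\sigma J_{\pi\sigma}$ and the upper value is $\inf_\sigma\sup_\pi J_{\pi\sigma}$. If they agree, their common value is the value of the game. A policy is optimal if it attains the outer supremum (player 1) or the outer infimum (player 2). A saddle point is a pair of optimal policies in a game that has a value.
\end{definition}

The following conditions are imposed from now on.
\begin{assumption}\label{A}\mbox{}
\begin{itemize}
\item[(i)] The sets $A(x)$ and $B(x)$ are compact.
\item[(ii)] $C$ is bounded, and it is continuous in $(a,b)$ for each $(x,y)$.
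\item[(iii)] For each $(x,y)$, the map $(a,b)\mapsto q(\cdot,\cdot|x,y,a,b)$ is continuous from $A(x)\times B(x)$ to $L^1(\lambda\otimes\nu)$.
\end{itemize}
\end{assumption}
By Scheff\'e's lemma, these conditions follow from \cite[Assumption 1]{BS}.

In this section and the next the criterion is an expected utility. Let $\mathcal U$ be the set of upper semicontinuous functions $u:\R\to[-\infty,\infty)$ that are bounded above. For $u\in\mathcal U$ and $k\ge1$ put
\[
u^k(s)=\max\Big\{-k,\ \sup_{s'}\big(u(s')-k|s-s'|\big)\Big\}.
\]
Then $u^k$ is bounded and $k$-Lipschitz, and $u^k\downarrow u$.

We keep track of the hidden state and the accumulated reward jointly, using the filter of \cite{BR17,BS} without its normalization. Let $\mathcal M$ be the Borel space of finite measures on $Y\times\R$, let $|\mu|$ be the total mass of $\mu$, and let $E=X\times\mathcal M\times(0,1]$. For $e=(x,\mu,z)\in E$ define a measure by
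\begin{multline*}
\Phi(e,a,b,x')(D)\\
=\iint 1_D\big(y',s+zC(x,y,a,b)\big)\,q(x',y'|x,y,a,b)\,\nu(dy')\,\mu(dy,ds).
\end{multline*}
Then
\begin{equation}\label{mass}
\int_X|\Phi(e,a,b,x')|\,\lambda(dx')=|\mu|.
\end{equation}
On the $\lambda$-null set of $x'$ where the mass is infinite we replace $\Phi$ by $0$. The updated state
\[
e'=\big(x',\Phi(e,a,b,x'),\beta z\big)
\]
is a Borel function of $(e,a,b,x')$. Starting from $e_0=e$ and updating along $h_n$, we obtain a state $e_n$ that both players know.

Let $F_1$ be the set of Borel maps $f:E\to\cP(A)$ with $f(e)(A(x))=1$, and define $F_2$ likewise for player 2. A policy is \emph{Markov} if at each stage $n$ it applies an element of $F_1$, respectively $F_2$, to $e_n$. It is \emph{stationary} if this element does not depend on $n$. For $u\in\mathcal U$ and $n\le\infty$ put
\[
V^u_{n\pi\sigma}(e)=\int\mathbb E^{\pi\sigma}_{xy}\big[u(s+zC_n)\big]\mu(dy,ds),\qquad V_0^u(e)=\int u(s)\,\mu(dy,ds).
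\]
Thus $V^u_{N\pi\sigma}(x,Q_0\times\delta_0,1)=\int u\,d\Lambda_{\pi\sigma}$. Let $\pi^{ab},\sigma^{ab}$ be the continuations of $\pi,\sigma$ after $(x,a,b)$. Conditioning on $(A_0,B_0,X_1,Y_1)$ and using Fubini's theorem gives
\begin{equation}\label{rec}
V^u_{n+1,\pi\sigma}(e)=\iiint V^u_{n\pi^{ab}\sigma^{ab}}(e')\,\lambda(dx')\,f_0(x)(da)\,g_0(x)(db).
\end{equation}

Let $v:E\to[-\infty,\infty)$ be Borel and bounded above by a multiple of $|\mu|$. For $\zeta\in\cP(A(x))$ and $\eta\in\cP(B(x))$ define
\[
Lv(e,\zeta,\eta)=\iiint v(e')\,\lambda(dx')\,\zeta(da)\,\eta(db),\qquad Tv(e)=\sup_\zeta\inf_\eta Lv(e,\zeta,\eta).
\]
Call $v$ \emph{regular} if in addition $|v|$ is bounded by a multiple of $|\mu|$ and $Lv(e,\delta_a,\delta_b)$ is continuous in $(a,b)$ for each $e$.

\begin{lemma}\label{sel}
\begin{itemize}
\item[(a)] If $v$ is regular, then $Tv$ is Borel and there are $f\in F_1$ and $g\in F_2$ such that, for all $e,\zeta,\eta$,
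\begin{equation}\label{saddle}
Lv(e,\zeta,g(e))\le Tv(e)\le Lv(e,f(e),\eta).
\end{equation}
\item[(b)] If regular functions $v^k$ decrease to $v$, then $Tv^k\downarrow Tv$, and some $f\in F_1$ satisfies the right inequality in \eqref{saddle}.
\end{itemize}
\end{lemma}
\begin{proof}
We use the selection theorem of Brown and Purves \cite[Corollary 1]{BP} in the following form. Suppose a Borel subset of a product of two Borel spaces has nonempty compact sections, and a Borel function on it is upper semicontinuous on each section. Then the maximum over the section is a Borel function and is attained by a Borel selector. The value $-\infty$ can be allowed by composing with the exponential.

(a) The function $Lv$ is Borel. For fixed $e$ it is continuous on the compact set $\cP(A(x))\times\cP(B(x))$ and affine in each variable. Hence its max-min and min-max agree \cite{Fan}. By the selection theorem, $\min_\eta Lv(e,\zeta,\eta)$ is Borel in $(e,\zeta)$. It is also continuous in $\zeta$, so a second application gives $f$ and the measurability of $Tv$. The selector $g$ is obtained symmetrically.

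(b) By monotone convergence $Lv^k\downarrow Lv$. So $m^k=\min_\eta Lv^k$ decreases to $m=\inf_\eta Lv$, which is therefore Borel, and upper semicontinuous in $\zeta$. Compactness gives $\max_\zeta m^k\downarrow\max_\zeta m$, and the selection theorem gives $f$.
\end{proof}

\begin{theorem}\label{finite}
Let $u\in\mathcal U$ and $n<\infty$.
\begin{itemize}
\item[(a)] The function $V_n^u=T^nV_0^u$ is well defined and Borel, and $V_n^u(e)$ is the value of the game with payoff $V^u_{n\pi\sigma}(e)$. Player 1 has an optimal Markov policy, and $V_n^{u^k}\downarrow V_n^u$.
\item[(b)] If $u$ is bounded and continuous, player 2 also has an optimal Markov policy.
\end{itemize}
\end{theorem}
\begin{proof}
First let $u$ be bounded and $\ell$-Lipschitz. We show by induction that $V_n^u$ is Borel, that it is the value, and that both players have optimal Markov policies whose selectors do not depend on the initial state. This is trivial for $n=0$. Assume it for $n$. Then
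\[
V_n^u(x',\mu',z')=\sup_\pi\inf_\sigma\int\psi_{\pi\sigma}\,d\mu',\qquad \psi_{\pi\sigma}(y',s')=\mathbb E^{\pi\sigma}_{x'y'}[u(s'+z'C_n)].
\]
Each $\psi_{\pi\sigma}$ is bounded by $\|u\|_\infty$, is $\ell$-Lipschitz in $s'$, and does not depend on $\mu'$. Take two action pairs $(a,b)$ and $(\tilde a,\tilde b)$, and mark by a tilde the quantities that belong to the second. For $\lambda$-almost every $x'$,
\[
|V_n^u(e')-V_n^u(\tilde e')|\le\iint\big(\|u\|_\infty|q-\tilde q|+\ell\,|C-\tilde C|\,q\big)\,\nu(dy')\,\mu(dy,ds).
\]
Integrating over $x'$ we obtain
\[
|LV_n^u(e,\delta_a,\delta_b)-LV_n^u(e,\delta_{\tilde a},\delta_{\tilde b})|\le\int\big(\|u\|_\infty\|q-\tilde q\|_{L^1}+\ell\,|C-\tilde C|\big)\,d\mu .
\]
By Assumption \ref{A} and dominated convergence, $V_n^u$ is regular. Let $f,g$ be the selectors of Lemma \ref{sel}(a) for $V_n^u$. By \eqref{rec}, if player 1 uses $f$ and then the optimal $n$-stage policy, the payoff is at least $TV_n^u(e)$ against every $\sigma$. In the same way player 2 keeps it at most $TV_n^u(e)$. This completes the induction.

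Now let $u\in\mathcal U$. Lemma \ref{sel}(b) and induction give $V_n^{u^k}\downarrow V_n^u$, together with a selector of player 1 for each $V_n^u$. By \eqref{rec}, these selectors again form a Markov policy that guarantees $V_n^u(e)$. Since $u\le u^k$, the upper value is at most $V_n^{u^k}(e)$ for every $k$. This proves (a). For (b), exchange the players and apply (a) to $-u$.
\end{proof}

\section{Infinite Horizon Problem}
We turn to the payoff $V^u_{\infty\pi\sigma}$. Put $\kappa=\sup|C|/(1-\beta)$, so that $|C_\infty-C_n|\le\kappa\beta^n$. The utility function need not be monotone, concave or convex.

\begin{theorem}\label{infinite}
Let $u\in\mathcal U$.
\begin{itemize}
\item[(a)] The game with payoff $V^u_{\infty\pi\sigma}(e)$ has a value $V^u_\infty(e)$. This function is Borel and solves $v=Tv$. Player 1 has an optimal stationary policy, and $V_\infty^{u^k}\downarrow V_\infty^u$.
\item[(b)] Let $u$ be bounded and uniformly continuous, with modulus $\omega$. Then player 2 also has an optimal stationary policy, and
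\[
|T^nV_0^u-V_\infty^u|\le\omega(\kappa\beta^nz)|\mu|.
\]
Moreover, $V_\infty^u$ is the only Borel solution of $v=Tv$ such that $|v-V_0^u|\le\epsilon(z)|\mu|$ for some bounded function $\epsilon$ with $\epsilon(z)\to0$ as $z\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
For bounded uniformly continuous $u$ we have
\[
|V^u_{\infty\pi\sigma}-V^u_{n\pi\sigma}|\le\omega(\kappa\beta^nz)|\mu|
\]
for all policies. With Theorem \ref{finite}, this shows that the value exists and satisfies the estimate in (b). By \eqref{mass}, $LV_n^u\to LV_\infty^u$ uniformly in $(\zeta,\eta)$. Hence $V_\infty^u=TV_\infty^u$. If $u$ is Lipschitz, each $V_n^u$ is regular, and so is $V_\infty^u$.

(a) Let $V$ be the decreasing limit of the functions $V_\infty^{u^k}$. By Lemma \ref{sel}(b), $V=TV$, and some $f\in F_1$ satisfies $V(e)\le LV(e,f(e),\eta)$ for all $e,\eta$. Let $\pi_f$ be the corresponding stationary policy started at $e$. We claim that for all $e,\sigma,n,k$,
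\[
V(e)\le V^{u^k}_{n\pi_f\sigma}(e)+k\kappa\beta^nz|\mu|.
\]
For $n=0$ this follows from $V\le V_\infty^{u^k}$. The step from $n$ to $n+1$ follows from \eqref{mass}, \eqref{rec} and the choice of $f$, because the continuation of $\pi_f$ is $\pi_f$ started at $e'$. Letting $n\to\infty$ and then $k\to\infty$ gives $V(e)\le V^u_{\infty\pi_f\sigma}(e)$. The upper value is at most $V_\infty^{u^k}(e)$ for every $k$. So $V$ is the value and $\pi_f$ is optimal.

(b) The policy of player 2 comes from (a), applied to $-u$ with the players exchanged. The estimate with $n=0$ shows that $V_\infty^u$ belongs to the stated class. If $v$ is a solution in that class, then \eqref{mass} and induction give $|v-T^nV_0^u|\le\epsilon(\beta^nz)|\mu|$. Hence $v=V_\infty^u$.
\end{proof}

Only the values of the utility on a compact interval affect $\int u\,d\Lambda_{\pi\sigma}$. So Theorems \ref{finite} and \ref{infinite} contain the existence of the value and of optimal policies proved in \cite{BS}.

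\section{General Criterion Problem}
Fix $\beta$, a horizon $1\le N\le\infty$, and an interval $I=[s_-,s_+]$ with $s_-<s_+$. A \emph{game} now means a model satisfying Assumption \ref{A}, together with an initial observation $x$, such that $\Lambda_{\pi\sigma}\in\cP(I)$ for all policies. A \emph{criterion} is a bounded function $\rho:\cP(I)\to\R$. It satisfies weak betweenness if
\[
\min\{\rho(P),\rho(R)\}\le\rho\big((1-\theta)P+\theta R\big)\le\max\{\rho(P),\rho(R)\}
\]
for all $P,R\in\cP(I)$ and $\theta\in[0,1]$.

We extend an upper semicontinuous $u:I\to[-\infty,\infty)$ to $\R$ by its values at the endpoints, and write
\[
\val(u)=V_N^u(x,Q_0\times\delta_0,1).
\]
A policy \emph{forces} a set $W\subset\cP(I)$ if $\Lambda_{\pi\sigma}\in W$ whatever the opponent does. A game is \emph{undecided for $W$} if player 1 cannot force $W$ and player 2 cannot force its complement. A game with a saddle point is never undecided for a set $\{\rho\ge t\}$ or $\{\rho>t\}$, as one sees by comparing $t$ with the value.

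The necessity proofs use only \emph{one-stage games}, defined as follows. Let $A,B$ be compact metric spaces, with all actions admissible. Let $Y$ be the Polish space of continuous functions $y:A\times B\to I$, and let $Q_0\in\cP(Y)$. Take $X=\{0,1\}$ and $x=0$. Let $\lambda$ be counting measure, $\nu$ a point mass, and $q=1_{\{x'=1\}}$. With $c=(1-\beta)s_-$ put
\[
C(0,y,a,b)=y(a,b)-c\sum_{1\le k<N}\beta^k,\qquad C(1,y,a,b)=c.
\]
Then $C_N=Y_0(A_0,B_0)$. If $M(a,b)$ is the law of $y(a,b)$ under $Q_0$, and $\zeta,\eta$ are the first mixed actions, then $\Lambda_{\pi\sigma}=\iint M\,d\zeta\,d\eta$. When $s_->0$, these games satisfy even the stronger assumptions of \cite{BS}.

Every finite array $M$ of laws arises in this way. Player 1 chooses the row, and we speak of a $2\times2$ game if the array has that size. Let $\overline{\mathbb N}=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. An array with rows indexed by $\overline{\mathbb N}$ and finitely many columns also arises, provided that $M(n,b)\to M(\infty,b)$ for each $b$. To see this, evaluate the quantile functions of the entries at one uniform random variable.

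We need two lemmas. The first is a form of Kuhn's theorem \cite{Au}.

\begin{lemma}\label{mix}
Let $\sigma^0,\dots,\sigma^m$ be policies of player 2, and let $w_0,\dots,w_m\ge0$ sum to one. There is a policy $\sigma$ with $\Lambda_{\pi\sigma}=\sum_iw_i\Lambda_{\pi\sigma^i}$ for every $\pi$.
\end{lemma}
\begin{proof}
Write $\sigma^i=(g_n^i)$. Let $\bar g_n$ be the average of the $g_n^i$ and put $\bar\sigma=(\bar g_n)$. Choose jointly Borel densities $r_n^i(h_n,b)$ of $g_n^i(h_n)$ with respect to $\bar g_n(h_n)$. Put
\[
D_n^i(h_n)=\prod_{k<n}r_k^i(h_k,b_k),\qquad D_n=\sum_iw_iD_n^i.
\]
Let $g_n=\sum_iw_iD_n^ig_n^i/D_n$ where $D_n>0$, let $g_n=\bar g_n$ elsewhere, and let $\sigma=(g_n)$. Where $D_n>0$, the density of $g_n$ with respect to $\bar g_n$ is $D_{n+1}/D_n$. Where $D_n=0$, also $D_{n+1}=0$. So, on the play up to the state at time $n$, the densities of $\mathbb P^{\pi\sigma}_{xy}$ and $\mathbb P^{\pi\sigma^i}_{xy}$ with respect to $\mathbb P^{\pi\bar\sigma}_{xy}$ are $D_n$ and $D_n^i$. Hence $\mathbb P^{\pi\sigma}_{xy}=\sum_iw_i\mathbb P^{\pi\sigma^i}_{xy}$.
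\end{proof}

\begin{lemma}\label{segment}
Let $W\subset\cP(I)$ be any set, let $P_\theta=(1-\theta)P_0+\theta P_1$ be a segment in $\cP(I)$, and let $0<\theta_1<\theta_2<\theta_3<1$. Suppose that one of the sets $W$ and $\cP(I)\setminus W$ contains $P_{\theta_2}$, and the other contains $P_{\theta_1}$ and $P_{\theta_3}$. Then some $2\times2$ game is undecided for $W$.
\end{lemma}
\begin{proof}
Transposing an array exchanges the players, so we may assume $P_{\theta_2}\in W$. Let $\Theta=\{\theta:P_\theta\in W\}$, and let $J$ be the largest interval in $\Theta$ containing $\theta_2$. Put $\epsilon=\min\{\theta_1,1-\theta_3\}$. Choose $l\le m$ in $J$ such that $m-l+\epsilon$ exceeds the length of $J$. The affine function
\[
\theta(p,r)=l-\epsilon+p\epsilon+r(m-l+\epsilon)
\]
maps $[0,1]^2$ into $[0,1]$. In the game with entries $P_{\theta(i,j)}$, $i,j\in\{0,1\}$, mixed actions $p$ and $r$ produce the law $P_{\theta(p,r)}$.

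For fixed $p$, the range of $\theta(p,\cdot)$ is an interval that contains $[l,m]$ and is longer than $J$. It is therefore not contained in $\Theta$, so player 1 cannot force $W$. For fixed $r$, the range of $\theta(\cdot,r)$ has length $\epsilon$ and its left endpoint lies in $[l-\epsilon,m]$. It meets $[l,m]\subset\Theta$, so player 2 cannot force the complement.
\end{proof}

\noindent\textbf{Semicontinuous criterion:} For a closed set $W\subset\cP(I)$, let $\cF(W)$ be the family of nonempty closed sets $F\subset I$ with $\cP(F)\subset W$. The \emph{risky part} of $W$ is
\[
W^*=\{P\in W:\supp P\notin\cF(W)\}.
\]
It consists of the laws whose membership in $W$ is not guaranteed by their support alone. We write $d_F(s)$ for the distance from $s$ to $F$. The next theorem also covers lower semicontinuous criteria, by exchanging the players and replacing $\rho$ with $-\rho$.

\begin{theorem}\label{main}
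Let $\rho$ be an upper semicontinuous criterion and $W_t=\{\rho\ge t\}$. The following are equivalent.
\begin{itemize}
\item[(a)] Every game has a value.
\item[(b)] Every $2\times2$ game has a value.
\item[(c)] For each $t\in\R$, the sets $\cP(I)\setminus W_t$ and $W_t^*$ are convex.
\item[(d)] For each $t\in\R$ there is an upper semicontinuous $u_t:I\to[-\infty,\infty)$ such that
\[
W_t=\Big\{P:\int u_t\,dP\ge0\Big\}\cup\bigcup_{F\in\cF(W_t)}\cP(F).
\]
\end{itemize}
When they hold, the value of a game is the largest $t$ for which
\begin{equation}\label{test}
\val(u_t)\ge0\quad\text{or}\quad\val(-d_F)=0\ \text{ for some }F\in\cF(W_t).
\end{equation}
Player 1 then has an optimal Markov policy, which is stationary if $N=\infty$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). For a fixed $t$ write $W=W_t$, $G=\cP(I)\setminus W$ and $\cF=\cF(W)$. The set $G$ is open in $\cP(I)$. We shall use the following fact:
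\begin{equation}\label{dom}
\text{if }P\in W^*,\text{ then }R\le kP\text{ for some }R\in G\text{ and }k>1.
\end{equation}
Indeed, $G$ meets $\cP(\supp P)$, so it contains a finitely supported law on $\supp P$. Replace each atom of this law by $P$ conditioned on a small neighbourhood of that atom. The resulting law is still in $G$ and has a bounded density with respect to $P$.

\smallskip
\emph{(b) implies (c).} No $2\times2$ game is undecided for $W$. For if player 2 cannot force $G$, the upper value is at least $t$, and hence so is the lower value. The lower value is attained, since it is the supremum of an upper semicontinuous function of $\zeta$ on a compact set. So player 1 can force $W$.

Suppose a segment with endpoints in $G$ met $W$. Its points near the endpoints also lie in $G$, so Lemma \ref{segment} would give an undecided game. Thus $G$ is convex.

Next let $P_1,P_2\in W^*$. The support of a proper mixture of them contains $\supp P_1$, so it is not in $\cF$. It is therefore enough to prove that the segment joining them lies in $W$. Suppose it does not. It then meets $G$ in an open subsegment, whose endpoints lie in $W$ and hence in $W^*$. Replacing $P_1,P_2$ by these endpoints, we may assume that all their proper mixtures lie in $G$.

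By \eqref{dom}, choose $R_1,R_2\in G$ and $k>1$ with $R_i\le kP_i$. Then
\[
P_i(\theta)=(1-\theta)P_i+\theta R_i
\]
is a probability measure for $-1/k\le\theta\le1$. The parameters with $P_i(\theta)\in G$ form a relatively open interval that contains $1$ but not $0$. This interval is $(\theta_i,1]$ for some $\theta_i\in[0,1)$. For small $\tau>0$ consider the game
\[
\begin{pmatrix}P_1(\theta_1+\tau)&P_1(\theta_1-\tau)\\ P_2(\theta_2-\tau)&P_2(\theta_2+\tau)\end{pmatrix}.
\]
Suppose player 2 gives weight $r$ to the second column. The first row produces a law in $W$ when $r\ge1/2$, and the second row does so when $r\le1/2$. So player 2 cannot force $G$.

Neither row alone forces $W$, because the diagonal entries lie in $G$. Against $r=1/2$, a proper mixture of the rows produces a proper mixture of $P_1(\theta_1)$ and $P_2(\theta_2)$. Since $\theta_1,\theta_2<1$, this is a convex combination of $R_1$, $R_2$ and a proper mixture of $P_1,P_2$. It therefore lies in $G$. So the game is undecided for $W$, a contradiction.

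\smallskip
\emph{(c) implies (d).} Every law in $W\setminus W^*$ lies in some $\cP(F)$ with $F\in\cF$. So it suffices to find an upper semicontinuous $u$ such that
\begin{equation}\label{sep}
\int u\,dP\ge0\quad(P\in W^*),\qquad\int u\,dR<0\quad(R\in G).
\end{equation}
If $W^*$ is empty, take $u=-1$. Otherwise choose $P_0\in W^*$, $R_0\in G$ and $k>1$ with $R_0\le kP_0$.

Closed balls of the bounded Lipschitz metric on $\cP(I)$ are compact and convex. Taking convex hulls of finitely many such balls, we obtain compact convex sets $G_1\subset G_2\subset\cdots\subset G$ whose interiors in $\cP(I)$ cover $G$, with $R_0$ interior to $G_1$. The closure of $W^*$ is compact, convex and disjoint from $G_n$. By the Hahn--Banach theorem there are continuous functions $\varphi_n$ on $I$ with
\[
\int\varphi_n\,dP\ge0\ \ (P\in W^*),\qquad\int\varphi_n\,dR<0\ \ (R\in G_n),\qquad\int\varphi_n\,dR_0=-1.
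\]
There is $\epsilon\in(0,1)$ such that $(1-\epsilon)R_0+\epsilon\delta_s\in G_1$ for all $s\in I$. This gives $\varphi_n\le1/\epsilon$. Integrating $\varphi_n$ against the probability measure $(kP_0-R_0)/(k-1)$ gives $\max\varphi_n\ge1/(k-1)$.

By the compactness theorem for $\Gamma$-convergence \cite[Proposition 8.1 and Theorem 8.5]{DM}, applied to $-\varphi_n$, there is an upper semicontinuous $u:I\to[-\infty,1/\epsilon]$ such that, along a subsequence,
\begin{itemize}
\item[(i)] $\limsup\varphi_n(s_n)\le u(s)$ whenever $s_n\to s$;
\item[(ii)] for each $s$ there are $s_n\to s$ with $\varphi_n(s_n)\to u(s)$.
\end{itemize}
Property (i) and Fatou's lemma give the first half of \eqref{sep}. Applying (i) along a convergent subsequence of maximizers of the $\varphi_n$ gives a point $s^*$ with $u(s^*)>0$.

Let $R\in G$ be finitely supported. Move each of its atoms along a sequence given by (ii). This produces laws $R_n\to R$, which lie in $G_n$ for large $n$. Hence $\int u\,dR=\lim\int\varphi_n\,dR_n\le0$.

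For general $R\in G$, divide $I$ into finitely many short intervals. Move the mass of each interval to a maximizer of $u$ on its closure. This does not decrease the integral of $u$, and for a fine partition the new law is in $G$. So $\int u\,dR\le0$ throughout $G$. Finally, $(1-\theta)R+\theta\delta_{s^*}\in G$ for small $\theta>0$, so
\[
(1-\theta)\int u\,dR\le-\theta u(s^*)<0.
\]
This proves \eqref{sep}.

\smallskip
\emph{(d) implies (a) and the final assertions.} Fix a game. Suppose \eqref{test} holds at $t$. By Theorem \ref{finite} or \ref{infinite}, player 1 has a Markov policy, stationary if $N=\infty$, that forces $\{P:\int u_t\,dP\ge0\}$ or forces some $\cP(F)$ with $F\in\cF$. In both cases it forces $W_t$.

Suppose \eqref{test} fails at $t$. We show that the upper value is strictly less than $t$. Since $\val(u_t^k)\downarrow\val(u_t)<0$, there is a continuous $\varphi\ge u_t$ with $\val(\varphi)=-\epsilon_0<0$. Player 2 has a policy $\sigma^0$ that forces the compact set
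\[
Z_0=\Big\{R:\int\varphi\,dR\le-\epsilon_0\Big\}.
\]
If $\cF$ is empty, put $\sigma=\sigma^0$ and $Z=Z_0$, and note that $Z\subset G$.

Otherwise put $\epsilon_F=-\val(-d_F)>0$ for $F\in\cF$. The family $\cF$ is compact in the Hausdorff metric. Indeed, if $F_n\to F$, then every law on $F$ is a limit of laws on the $F_n$, and $W$ is closed. So there are $F^1,\dots,F^m\in\cF$ such that every $F\in\cF$ is at distance less than $\epsilon_{F^i}$ from some $F^i$. For each $i$, player 2 has a policy $\sigma^i$ that forces the compact set
\[
Z_i=\Big\{R:\int d_{F^i}\,dR\ge\epsilon_{F^i}\Big\}.
\]
Choose $w\in(0,1)$ with $w\|\varphi\|_\infty<(1-w)\epsilon_0$. By Lemma \ref{mix}, some policy $\sigma$ forces the compact set of mixtures
\[
Z=(1-w)Z_0+\frac wm(Z_1+\dots+Z_m).
\]
Let $R\in Z$. Then $\int u_t\,dR\le\int\varphi\,dR<0$. For each $F\in\cF$ there is an $i$ with $d_F>d_{F^i}-\epsilon_{F^i}$ on $I$. So $d_F$ has a positive integral under every law in $Z_i$, and therefore $R(F)<1$. By (d), $Z\subset G$ in this case too.

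The upper semicontinuous function $\rho$ attains its maximum on $Z$. Hence $\sup_\pi J_{\pi\sigma}<t$, as claimed.

It follows that \eqref{test} holds when $t$ is the upper value. Player 1 then forces $W_t$, so the game has value $t$ and this policy is optimal. Condition \eqref{test} fails at every larger $t$, since player 1 cannot guarantee more than the value.
\end{proof}

For continuous criteria the theorem reduces to a dynamic counterpart of the result for matrices in \cite[Section 7]{ICS}.

\begin{corollary}\label{cont}
Let $\rho$ be continuous. Every game has a value if and only if $\rho$ satisfies weak betweenness. In that case every game has a saddle point in Markov policies, which are stationary if $N=\infty$.
\end{corollary}
\begin{proof}
Theorem \ref{main} applies to $\rho$ and, with the players exchanged, to $-\rho$. If every game has a value, then all sets $\{\rho<t\}$ and $\{\rho>t\}$ are convex, which is weak betweenness. Conversely, weak betweenness makes $W_t$ and its complement convex. Since supports can only grow under mixing, $W_t^*$ is convex too. The same holds for $-\rho$. So the value exists and both players have optimal policies of the stated kind.
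\end{proof}

\noindent\textbf{Strictly increasing criterion:} Write $P\succeq R$ if $P((s,\infty))\ge R((s,\infty))$ for every $s$. We call $\rho$ \emph{strictly increasing} if $P\succeq R$ and $P\ne R$ imply $\rho(P)>\rho(R)$. The criteria in \cite{BS} have this property. No continuity or measurability of $\rho$ is assumed in the next theorem.

\begin{theorem}\label{strict}
For a strictly increasing criterion $\rho$, the following are equivalent.
\begin{itemize}
\item[(a)] Every game has a saddle point.
\item[(b)] Every one-stage game has a saddle point.
\item[(c)] $\rho=\phi\circ\rho_0$, where $\rho_0:\cP(I)\to[0,1]$ is continuous and satisfies weak betweenness, and $\phi:[0,1]\to\R$ is strictly increasing.
\end{itemize}
When they hold, there is a saddle point in Markov policies, which are stationary if $N=\infty$.
\end{theorem}
\begin{proof}
A saddle point for $\rho_0$ is a saddle point for $\phi\circ\rho_0$. So Corollary \ref{cont} shows that (c) implies (a) and the last assertion. Clearly (a) implies (b). Assume (b), and write $\delta_\pm$ for the point masses at $s_\pm$.

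\smallskip
\emph{Step 1: the sets $\{\rho\ge t\}$ are convex.} Let $P,P'\in\cP(I)$. The game with the single row $(P,P')$ has a saddle point. So $\rho$ attains its minimum $m$ on the segment $[P,P']$, say at $R$. Suppose that $m<\min\{\rho(P),\rho(P')\}$, and let $W=\{\rho>m\}$. By Lemma \ref{segment}, $W$ cannot meet both open segments $(P,R)$ and $(R,P')$. We may therefore assume that $\rho=m$ on $(P,R]$. Consider the game
\[
\begin{pmatrix}P&\delta_-\\ R&\delta_+\end{pmatrix}.
\]
If player 1 gives positive weight to the second row, the first column yields the payoff $m$. Otherwise the second column yields $\rho(\delta_-)\le m$. So player 1 cannot force $W$.

If player 2 uses only the first column, the first row yields $\rho(P)>m$. Otherwise the second row produces $(1-r)R+r\delta_+$ with $r>0$. Here $R\ne\delta_+$, because $\rho(R)<\rho(P)$. Strict monotonicity thus gives a payoff above $m$. So the game is undecided for $W$, contrary to (b).

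\smallskip
\emph{Step 2: for every $R\in\cP(I)$, the set $W=\{\rho\ge\rho(R)\}$ is closed.} Suppose that $P_n\in W$ and $P_n\to P\notin W$. Then $P\not\succeq R$, so there is $s_0\in I$ with $P((s_0,s_+])<R((s_0,s_+])$. For $s$ slightly larger than $s_0$ we have $P([s_-,s))>0$ and $R((s,s_+])>0$. The set $[s_-,s)$ is open in $I$. After discarding finitely many terms, we can therefore choose $\epsilon>0$ with
\[
P_n([s_-,s))\ge\epsilon\ \text{ for all }n,\qquad R((s,s_+])\ge\epsilon.
\]
Let $\alpha_n$ be $P_n$ conditioned on $[s_-,s)$, let $\gamma$ be $R$ conditioned on $(s,s_+]$, and put $\epsilon_n=\epsilon/n$. Define an array with rows in $\overline{\mathbb N}$ by
\begin{align*}
M(n,1)&=P_n+\epsilon_n(\delta_+-\alpha_n),& M(n,2)&=R+\epsilon_n^2(\delta_s-\gamma),\\
M(\infty,1)&=P,& M(\infty,2)&=R.
\end{align*}
The entries are probability measures and $M(n,b)\to M(\infty,b)$. So this is a one-stage game.

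If player 1 uses only the row $\infty$, the first column produces $P\notin W$. Otherwise the second column produces $R+\tau(\delta_s-\gamma)$ with $\tau>0$. This law is dominated by $R$ and differs from it, so it is not in $W$. Hence player 1 cannot force $W$.

Now let player 2 give weight $r$ to the second column. If $r=1$, the row $\infty$ produces $R\in W$. If $r<1$, choose $n$ with $(1-r)\epsilon_n\ge r\epsilon_n^2$. Row $n$ produces
\begin{multline*}
(1-r)P_n+rR+\big((1-r)\epsilon_n-r\epsilon_n^2\big)(\delta_+-\alpha_n)\\
+r\epsilon_n^2(\delta_+-\gamma)+r\epsilon_n^2(\delta_s-\alpha_n).
\end{multline*}
Each of the last three terms moves mass upward. So this law dominates $(1-r)P_n+rR$, which is in $W$ by Step 1. Hence player 2 cannot force the complement of $W$. The game is undecided for $W$, contrary to (b).

\smallskip
\emph{Step 3: the representation.} Let $\check P$ be the image of $P$ under $s\mapsto s_-+s_+-s$. The criterion $P\mapsto-\rho(\check P)$ is strictly increasing. It satisfies (b), since one-stage games can be reflected and transposed. Applying Steps 1 and 2 to it shows that the sets $\{\rho\le t\}$ are convex and that the sets $\{\rho\le\rho(R)\}$ are closed. In particular, $\rho$ satisfies weak betweenness.

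Put $\phi(\theta)=\rho((1-\theta)\delta_-+\theta\delta_+)$. This function is strictly increasing on $[0,1]$. For each $P$, the sets $\{\theta:\phi(\theta)\ge\rho(P)\}$ and $\{\theta:\phi(\theta)\le\rho(P)\}$ are closed and nonempty, and they cover $[0,1]$. So they meet, at a unique point $\rho_0(P)$. Then $\rho=\phi\circ\rho_0$, and $\rho_0$ inherits weak betweenness. The sets $\{\rho_0\ge\theta\}=\{\rho\ge\phi(\theta)\}$ and $\{\rho_0\le\theta\}=\{\rho\le\phi(\theta)\}$ are closed for $\theta\in[0,1]$. Hence $\rho_0$ is continuous.
\end{proof}

\noindent\textbf{Borel utility function:} We return to expected utility and show that the semicontinuity assumed in Sections 3 and 4 is needed.

\begin{theorem}\label{utility}
Let $\rho(P)=\int U\,dP$, where $U:I\to\R$ is bounded and Borel.
\begin{itemize}
\item[(a)] Every game has a value if and only if $U$ is upper semicontinuous on $I$ or lower semicontinuous on $I$.
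\item[(b)] Every game has a saddle point if and only if $U$ is continuous.
\end{itemize}
\end{theorem}
\begin{proof}
Sufficiency follows from Theorems \ref{finite} and \ref{infinite}, with the players exchanged if $U$ is lower semicontinuous.

(a) Suppose that $U$ is neither upper nor lower semicontinuous. There are sequences $s_n\to s$ and $t_n\to t$ in $I$, and numbers $\alpha,\alpha'>0$, with
\[
U(s_n)-U(s)\to\alpha,\qquad U(t_n)-U(t)\to-\alpha'.
\]
Choose $w,w'>0$ with $2w+2w'=1$ and $w\alpha=w'\alpha'=:\gamma$. Discarding finitely many terms, we may assume that both differences are always within $\gamma/2$ of their limits. Define four functions on $\overline{\mathbb N}\times\overline{\mathbb N}$:
\begin{itemize}
\item $y_1(m,n)=s_m$ if $m<\infty$, and $y_1(m,n)=s$ otherwise;
\item $y_2(m,n)=s_m$ if $n<m<\infty$, and $y_2(m,n)=s$ otherwise;
\item $y_3(m,n)=t_n$ if $n<\infty$, and $y_3(m,n)=t$ otherwise;
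\item $y_4(m,n)=t_n$ if $m<n<\infty$, and $y_4(m,n)=t$ otherwise.
\end{itemize}
All four are continuous. Let $Q_0$ give them the weights $w,w,w',w'$. In the resulting one-stage game, the expected utility at $(m,n)$ is within $\gamma/2$ of $c_0+\gamma\chi(m,n)$, where $c_0=2wU(s)+2w'U(t)$ and
\[
\chi(m,n)=1_{\{m<\infty\}}+1_{\{n<m<\infty\}}-1_{\{n<\infty\}}-1_{\{m<n<\infty\}}.
\]
For every $m\in\overline{\mathbb N}$ we have $\chi(m,n)=-1$ for all large finite $n$. By dominated convergence, the lower value is at most $c_0-\gamma/2$. Since $\chi$ is antisymmetric, the upper value is at least $c_0+\gamma/2$. So there is no value.

(b) Suppose that $U$ is not upper semicontinuous, and take $s_n,s,\alpha$ as above. Choose $\epsilon_n\in(0,1)$ with $\epsilon_n\to0$ and $(1-\epsilon_n)(U(s_n)-U(s))<\alpha$. Consider the game with one column and entries
\[
M(n)=(1-\epsilon_n)\delta_{s_n}+\epsilon_n\delta_s,\qquad M(\infty)=\delta_s.
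\]
Its value is $U(s)+\alpha$, while every row gives strictly less. So player 1 has no optimal policy. If $U$ is not lower semicontinuous, the same argument applies to player 2.
\end{proof}

We close with some examples.
\begin{remark}
(1) \emph{Quantiles.} For $\alpha\in(0,1]$ let $\rho(P)=\max\{t:P([t,\infty))\ge\alpha\}$. This criterion is upper semicontinuous, and condition (d) of Theorem \ref{main} holds with $u_t=1_{[t,\infty)}-\alpha$. So every game has a value and player 1 has an optimal policy.

(2) \emph{Shortfall criteria.} Let $\ell$ be continuous and strictly increasing with $\ell(0)=0$, and let $\rho(P)$ be the root $t$ of $\int\ell(s-t)P(ds)=0$. The upper and lower level sets of $\rho$ are closed and convex. By Corollary \ref{cont}, every game has a saddle point. Expectiles are the case $\ell(s)=\alpha s^+-(1-\alpha)s^-$ with $0<\alpha<1$.

(3) \emph{Conditional value-at-risk.} Let $I=[1,3]$, and let $\rho(P)$ be the mean of the lower half of $P$. Then $\rho=2$ at $\delta_2$ and at $\frac14\delta_1+\frac34\delta_3$, but $\rho=\frac74$ at their midpoint. As $\rho$ is continuous, Corollary \ref{cont} and Theorem \ref{main} show that some $2\times2$ game has no value.

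(4) \emph{A value without betweenness.} Fix $s_-<s_0<s_+$ and $D>0$, and let $F=[s_0,s_+]$. Add a bonus for safety to the mean $m(P)$:
\[
\rho(P)=m(P)+D\,1_{\{P(F)=1\}}.
\]
This criterion is strictly increasing and upper semicontinuous. Every game has a value if and only if $D\ge s_+-s_0$.

Suppose first that $D\ge s_+-s_0$. For $t\le s_+$ we have $W_t=\{m\ge t\}\cup\cP(F)$. For $t>s_+$ we have $W_t=\{P:\int u\,dP\ge0\}$, where $u(s)=s+D-t$ on $F$ and $u=-\infty$ elsewhere. So (d) holds.

If $D<s_+-s_0$, take $s_0+D<t<s_+$. The law on $\{s_0,s_+\}$ with mean $t-D$ and the law on $\{s_-,s_+\}$ with mean $t$ both lie in $W_t^*$. At their midpoint $\rho=t-D/2$, so (c) fails.

Weak betweenness fails for every $D>0$. To see this, let $P$ be the law on $\{s_-,s_+\}$ with mean $t$, where $s_0<t<\min\{s_0+D,s_+\}$. Then $\rho\ge t$ at $P$ and at $\delta_{s_0}$, while $\rho<t$ at their midpoint. Thus for $D\ge s_+-s_0$ all games have a value, and by Theorem \ref{strict} some of them have no saddle point.
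\end{remark}

\end{document}
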